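# Four stability rates for a two-valued source in a three-dimensional parabolic equation with partial boundary measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $F$ in $a(x)u_t-\Delta u=F(x)g(x)\rho(t)$, with $g$ uniformly positive and $\rho(0)\neq0$, from measurements on part of the boundary of a three-dimensional domain. The admissible sources satisfy $d_1\le F\le d_2$ and need not be smooth. The exact source equals $d_2$ on an interior semianalytic set $D$ and $d_1$ elsewhere, and $a$ is analytic near $\partial D$. We prove that the worst-case error at noise level $e^{-\ell}$ is, up to constants in the exponent, one of
$$e^{-\ell},\qquad e^{-\ell/\sqrt{\log \ell}},\qquad e^{-\ell^{2/3}},\qquad e^{-\ell^{1/2}}.$$
All four rates occur, and a resolution of the singularities of $\partial D$ decides between them. Hölder stability holds exactly when $D$ is locally given, up to a null set, by one analytic inequality.

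## 1. Introduction

Recovering a heat source from boundary temperatures is severely ill-posed, and error estimates usually require a smoothness bound on the unknown. In practice, bounds on the intensity of the source are easier to obtain. This paper determines how much stability such bounds provide at a source that is either fully on or fully off.

Let $\Omega\subset\mathbb R^3$ be a bounded $C^2$ domain, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. Consider
$$
\begin{cases}
a(x)u_t-\Delta u=F(x)G(x,t), & (x,t)\in\Omega\times(0,T),\\
u(x,0)=0, & x\in\Omega,\\
\partial_\nu u=0, & (x,t)\in\partial\Omega\times(0,T),
\end{cases}\tag{1}
$$
with the measurement $KF:=u|_{\Gamma\times(0,T)}\in L^2(\Gamma\times(0,T))$. Sharma, Beilina and Sakthivel [13] minimize a Tikhonov functional for this problem over
$$\mathcal F=\{F:\ 0<d_1\le F\le d_2,\ \|F\|_{L^2(\Omega)}\le d_3\}.$$
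Their stability constant blows up as the regularization parameter tends to zero, and its proof does not exploit the pointwise bounds. Two of their experiments, however, use a source with just two values.

Suppose that these two values are $d_1$ and $d_2$. How stably do the data determine such a source among all elements of $\mathcal F$, and how does the answer depend on its shape? For $F_D=d_1+(d_2-d_1)\chi_D$ we measure this by
$$\omega(\delta)=\sup\{\|F-F_D\|_{L^1(\Omega)}:\ F\in\mathcal F,\ \|KF-KF_D\|\le\delta\},\qquad \ell=\log(1/\delta).$$

Let us recall the earlier results. For sources in a Sobolev ball, boundary data give errors bounded by a negative power of $\ell$; see [16] and the recent work [9]. For box-constrained problems, algebraic rates were obtained in [15] under assumptions on an adjoint state. The closest result is Putinar's theorem [12]: a set defined by one polynomial inequality is determined with Hölder stability by finitely many moments, among all densities with values in $[0,1]$. To our knowledge, the possible moduli $\omega$ have not been classified, and the two intermediate rates below are new.

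The results, all under Assumption 1 below, are as follows.

- We assign a type $1,2,3$ or $4$ to each point of $\partial D$. According to the largest type present, $\log(1/\omega(\delta))$ has the exact order $\ell$, $\ell/\sqrt{\log\ell}$, $\ell^{2/3}$ or $\ell^{1/2}$.
- We characterize Hölder stability, and so obtain a converse to the analogue of Putinar's theorem.
- We show that the constrained Tikhonov minimizers attain these rates without knowledge of $D$.
- We realize each rate by a semialgebraic solid.

Several ideas are borrowed. Representing signs by rational functions is due to Newman [11] and to Beigel, Reingold and Spielman [2]. Lemma 3.3 is an analytic analogue of Sherstov's converse [14]. Lemma 3.4 is a finite-scale form of Izumi's comparison of vanishing orders [8]. Resolution of singularities was used for qualitative separation problems in [1].

Section 2 contains the estimates for the direct and adjoint problems. Section 3 finds the size of the holomorphic functions that reproduce the sign pattern of $D$. Section 4 proves the stability theorem and gives examples, and Section 5 concludes.

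## 2. Mathematical Analysis of the Direct Problem and Adjoint Problem

### 2.1. Function Spaces and Assumptions

Let $\mathcal A=-a^{-1}\Delta$ with the Neumann condition. It is self-adjoint in $L^2(\Omega,a\,dx)$, whose inner product is $(\cdot,\cdot)_a$. Let $\Pi_\Lambda$ be its spectral projector onto $[0,\Lambda^2]$. A holomorphic function is called *real* if it is real at real points. The positive constants $c,C$ may change from line to line, and $\asymp$ means comparability up to such constants.

**Assumption 1.**

1. $D$ is nonempty and open, with $\overline D\subset\Omega$. It is semianalytic: near each point, it is a finite Boolean combination of sets $\{h_i>0\}$ with $h_i\not\equiv0$ real analytic.
2. $a\in C^2(\overline\Omega)$ is positive, and is real analytic near $\partial D$.
3. $G=g(x)\rho(t)$, where $g>0$, $\ g,1/g\in L^\infty(\Omega)$, $\ \rho\in C^1[0,T]$ and $\rho(0)\ne0$.
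4. $d_1<d_2$ and $\|F_D\|_{L^2(\Omega)}<d_3$.

Put $\sigma=2\chi_D-1$. We call $f$ *admissible* if $F_D-f\in\mathcal F$. In that case $\sigma f=|f|\le d_2-d_1$.

### 2.2. Stability Analysis for the Direct Problem

**Lemma 2.1.** *Let $f$ be admissible, $\|Kf\|\le\delta\le1$ and $\phi=fg/a$. Then $\|\Pi_\Lambda\phi\|\le Ce^{C\Lambda}\delta^{1/2}$ for $\Lambda\ge1$.*

*Proof.* Put $v(t)=e^{-t\mathcal A}\phi$ and $y(t)=\int_0^tv|_\Gamma$. Duhamel's formula gives the Volterra equation $Kf=\rho(0)y+\rho'*y$, so $\|y\|\le C\delta$. Also $\|y''(t)\|_{L^2(\Gamma)}\le C\|v'(t)\|_{H^1}\le Ct^{-3/2}$. By interpolation,
$$\|v\|_{L^2(\Gamma\times(s,2s))}\le Cs^{-1}\delta^{1/2},\qquad 0<s\le T/2 .$$

Enlarge $\Omega$ across $\Gamma$ to a $C^2$ domain $\widetilde\Omega$ with $\partial\Omega\setminus\Gamma\subset\partial\widetilde\Omega$. Extend $a$ to a positive Lipschitz function, and fix a ball $B\subset\widetilde\Omega\setminus\overline\Omega$. On $\widetilde\Omega$ we have $\|\Pi_\Lambda z\|\le Ce^{C\Lambda}\|\Pi_\Lambda z\|_{L^2(B)}$ by [3, Theorem 1]. By [10], this implies null controllability from $B$ in time $s$ with cost $Ce^{C/s}$.

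Apply this to an $H^1$ extension of $z_0\in H^1(\Omega)$. The controlled solution satisfies $z(s)=0$ and $\|z\|_{L^2(0,s;H^2)}\le Ce^{C/s}\|z_0\|_{H^1}$. Green's formula in $\Omega$ gives
$$|(z_0,v(2s))_a|=\Big|\int_0^s\!\!\int_\Gamma\partial_\nu z(t)\,v(2s-t)\Big|\le Ce^{C/s}\|z_0\|_{H^1}\delta^{1/2}.$$
Now take $z_0=e^{2s\mathcal A}\Pi_\Lambda\phi$ and $s=T/(2\Lambda)$. ∎

**Lemma 2.2.** *Let $f$ be admissible and $\|Kf\|\le\delta$, with $\delta$ small. The following hold with $C,\theta>0$ independent of $f$ and $\delta$.*

*(i) Let $B$ be a ball with $\overline{2B}\subset\Omega$ and $a$ analytic near $\overline{2B}$. Let $\mathbb P$ be a complex neighbourhood of $\overline{2B}$. There is a function $\chi$ with $\chi_B\le\chi\le\chi_{2B}$ such that $|\int fg\chi\psi|\le C\delta^\theta\sup_{\mathbb P}|\psi|$ for all holomorphic $\psi$.*

*(ii) For each fixed neighbourhood $O$ of $\partial D$, we have $\int_{\Omega\setminus O}|f|\le C\delta^\theta$.*

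*Proof.* By [7, Theorem 1.4.2] there are cut-offs $\chi_B\le\chi_n\le\chi_{2B}$ with $|\partial^\alpha\chi_n|\le(bn)^{|\alpha|}$ for $|\alpha|\le2n$. For $k\le 2n$ set
$$|\varphi|_k=\max_{|\alpha|\le k}(bn)^{-|\alpha|}\sup|\partial^\alpha\varphi| .$$
Take $b$ large. Leibniz's rule, Cauchy's estimates and $\binom\alpha\beta\beta!\le(2n)^{|\beta|}$ give $|\chi_n\psi|_{2n}\le C\sup_{\mathbb P}|\psi|$. They also give $|\mathcal A\varphi|_{k-2}\le Cn^2|\varphi|_k$ for $\varphi$ supported in $\overline{2B}$.

Thus, if $|\psi|\le1$, then $\|\mathcal A^n(\chi_n\psi)\|\le(C_1n)^{2n}$. Splitting the spectrum at $\Lambda=eC_1n$ and using Lemma 2.1, we get
$$|(\phi,\chi_n\psi)_a|\le Ce^{Cn}\delta^{1/2}+Ce^{-2n}.$$
The choice $n=\lfloor c\ell\rfloor$ proves (i).

For (ii), take such cut-offs equal to $1$ near $\partial D$ and supported in a compact part of $O$ where $a$ is analytic. The same argument applies to the smooth function $\sigma(1-\chi_n)$, and it bounds $\int|f|g(1-\chi_n)$. ∎

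### 2.3. Stability Analysis for the Adjoint Problem

**Lemma 2.3.** *For $p\in\partial D$ there are a complex ball $\mathbb B$ centred at $p$ and $c>0$ with the following property. If $r$ is small and $\omega(\delta)<cr^3$, then some real holomorphic $\psi$ on $\mathbb B$ satisfies $|\psi|\le1/\delta$, and $\sigma\psi\ge1$ at all real points at distance at least $r$ from $\partial D$.*

*Proof.* We have $K^*w=g\psi_w$ with $\psi_w=\int_0^T\rho\lambda\,dt$, where
$$-a\lambda_t-\Delta\lambda=0,\qquad \partial_\nu\lambda=w\chi_\Gamma,\qquad\lambda(T)=0.$$
Extend $w$ by zero in time. Then $\lambda$ solves this equation on $\Omega\times(-1,T+1)$, with $L^2$ norm at most $C\|w\|$. Interior analyticity for parabolic equations with analytic coefficients [4] gives $|\partial_x^\alpha\lambda|\le C^{|\alpha|+1}\alpha!\,\|w\|$ near $p$ for $t\in[0,T]$. Hence $\psi_w$ is holomorphic and bounded by $C\|w\|$ on a fixed complex ball $2\mathbb B$.

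For real $x\in\mathbb B$ with $\operatorname{dist}(x,\partial D)\ge r$, put $f_x=c_0\sigma(x)\chi_{B(x,r)}/g$, where $c_0=(d_2-d_1)\operatorname{ess\,inf}g$. For small $r$, every convex combination $f$ of these functions is admissible and has $\|f\|_{L^1}\ge cr^3$. Therefore $\|Kf\|>\delta$.

By separation of convex sets, there is a unit vector $w$ with $(Kf_x,w)\ge\delta$ for all such $x$. The function $\psi=c_0\delta^{-1}\int_{B(0,r)}\psi_w(\cdot+y)\,dy$ has the required properties. ∎

## 3. Holomorphic Representation of the Sign Pattern

### 3.1. The Type of a Boundary Point

Fix $p\in\partial D$ and take it as the origin. After a rotation, there is a square-free real Weierstrass polynomial $H(x',x_3)$, of degree $d$ in $x_3$, that vanishes on $\partial D$ near $0$.

We work in a polydisc $\mathbb P=\mathbb P'\times\{|x_3|<R\}$, with radii at most $1/2$, in which all roots of $H$ satisfy $|x_3|<R/2$. We shrink $\mathbb P$ when needed. Put
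$$Z=\{x\in\mathbb P:H(x)=0\},\qquad \mathfrak d(x')=x_1\operatorname{disc}H(x',\cdot).$$

A real point $z\in Z$ with $\mathfrak d\neq0$ belongs to $Z^+$ if $\sigma$ has different values just above and just below $z$. Otherwise it belongs to $Z^-$. Let $Z_L^\pm=Z^\pm\cap\{|\mathfrak d|\ge e^{-L}\}$. On $\{x_3>R/2\}$ the function $\sigma$ has a constant value $\sigma_0$. Hence
$$\sigma(x)=\sigma_0\prod_{(x',\zeta)\in Z^+}\operatorname{sgn}(x_3-\zeta)\qquad\text{whenever }\mathfrak dH\ne0 .\tag{2}$$

Apply Hironaka's theorem [6] to the ring $\mathbb R\{x\}/(H)$. Finitely many real blow-ups over $\{\mathfrak d=0\}$ give a proper map $\pi:M\to Z$ with the following properties.

- $M$ is a smooth complex surface. It is the closure in $Z\times\mathbb{CP}^n$ of the graph of $[v_0:\dots:v_n]$ over $Z\setminus\{\mathfrak d=0\}$. The $v_i$ are real, vanish at $0$, and have no common zero on $Z\setminus\{\mathfrak d=0\}$.
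- The curve $E=\{\mathfrak d\circ\pi=0\}$ has smooth irreducible components with normal crossings. Each component through a real point is invariant under conjugation.
- The fibre $X=\pi^{-1}(0)$ is the union of the compact components $E_i$. Every other component of $E$ is a disc meeting $X$ once.

We identify $M\setminus E$ with $Z\setminus\{\mathfrak d=0\}$. Let $S^\pm\subset X$ be the set of limit points of $Z^\pm$. These sets are compact, and their union is the set of real points of $X$. Since $\pi$ is proper, shrinking $\mathbb P$ places $Z^\pm$ in any given neighbourhood of $S^\pm$.

The **type** $j$ of $p$ and the function $W_j$ are given by the first row that applies.

| Condition | $j$ | $W_j(L)$ |
|---|---|---|
| $S^+\cap S^-\ne\emptyset$ | 4 | $L^2$ |
| An irreducible component of $X$ meets $S^+$ and $S^-$ | 3 | $L^{3/2}$ |
| A connected component of $X$ meets $S^+$ and $S^-$ | 2 | $L\sqrt{\log L}$ |
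| None of these | 1 | $L$ |

Everything below holds for any choice of the coordinates, of $H$ and of $\pi$.

### 3.2. Construction of Test Functions

**Lemma 3.1.** *If $p$ has type 2 or 3, there are real holomorphic functions $A,B$, nonnegative at real points, such that $|A|,|B|\le1/e$ on $\mathbb P$ and*
$$A\ge|\mathfrak d|^C,\ \ B\le A/2\ \text{ on }Z^+,\qquad B\ge|\mathfrak d|^C,\ \ A\le B/2\ \text{ on }Z^- .$$
*For type 2 we can also arrange that $B\le A^{1+\kappa}$ on $Z^+$, for some $\kappa>0$.*

*Proof.* Put $N=\sum v_i^2$. By the Nullstellensatz, $N\ge|\mathfrak d|^C$ at the real points of $Z$.

For type 3, the sets $S^\pm$ are disjoint compact subsets of $\mathbb{RP}^n$. By the Stone–Weierstrass theorem, there is a real form $P$ of degree $2k>0$ such that $P(v)/N^k$ is within $1/4$ of $1$ on $S^+$ and within $1/4$ of $0$ on $S^-$. Take $A=P(v)^2$ and $B=(N^k-P(v))^2$.

For type 2, let $E^\pm$ be the union of the components of $E$ that meet $S^\pm$. No component meets both sets, so $E^\mp\cap S^\pm=\emptyset$. By Chow's theorem with parameters [5, Chapter 4], each of $E^\pm$ is cut out near $X$ by finitely many forms in $v$ with coefficients holomorphic in $x$. We may take these forms real and of one degree $k\ge1$.

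Let $A$ be the sum of the squares of the forms defining $E^-$, evaluated at $v(x)$. Define $B$ from $E^+$ in the same way. Near $S^+$, the function $A/N^k$ is bounded below at real points. There $B/N^k$ is holomorphic and vanishes on $E$, so it is $O(|\mathfrak d|^c)$. Thus $A\ge|\mathfrak d|^C$ and $B\le C|\mathfrak d|^cA$ on $Z^+$, which gives all the claims on $Z^+$ after shrinking $\mathbb P$. The argument on $Z^-$ is symmetric. ∎

**Theorem 3.2.** *Let $p$ have type $j$. There is a real holomorphic $\Theta\not\equiv0$ with $|\Theta|\le1$ such that, for each large $L$, some real holomorphic $\psi$ satisfies*
$$|\psi|\le e^{CW_j(L)}\ \text{ on }\mathbb P,\qquad \sigma\psi\ge1\ \text{ at real points with }|\Theta|\ge e^{-L}.\tag{3}$$
*For type 1, $\sigma$ is almost everywhere near $p$ the sign of one analytic function.*

*Proof.* For $j\le3$ we take $\Theta=\mathfrak dH$.

*Type 1.* Near $X$, the surface $M$ splits into disjoint parts, one for each connected component of $X$. The parts that meet $S^+$ map onto a conjugation-invariant union of irreducible components of $Z$. This union is the zero set of a real monic factor $H^+$ of $H$, and its real points with $\mathfrak d\neq0$ are exactly $Z^+$. By (2), $\sigma=\sigma_0\operatorname{sgn}H^+$ where $\Theta\ne0$. Take $\psi=\sigma_0e^LH^+$.

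*Types 2 and 3.* Put $m=\lfloor W_j(L)/L\rfloor$ and $\eta=e^{-L/m}$. We first find real holomorphic $U,V$, bounded by $1$ and nonnegative at real points, with
$$U\ge\beta,\ \ V\le\eta^2U\ \text{ on }Z_L^+,\qquad V\ge\beta,\ \ U\le V\ \text{ on }Z_L^-,\qquad \beta=e^{-CW_j(L)}.\tag{4}$$
Let $n=\lceil C_1L/m\rceil$ with $C_1$ large. For type 3, take $U=A^n$ and $V=B^n$.

For type 2, let $\Phi(s)=\sum_{k\ge1}k^ns^k$, and write $s=e^{-\tau}$ with $\tau\ge1$. A term with $k\tau<n/2$ is at most $(\sqrt e/2)^n$ times the term of index $2k$. Every other term is multiplied by at most $e^{-\kappa n/2}$ when $s$ is replaced by $s^{1+\kappa}$. Hence
$$\Phi(s^{1+\kappa})\le e^{-cn}\Phi(s).$$
Also $\Phi(1/e)\le(Cn)^n$, and the term $k=\lceil n/\tau\rceil$ gives $\Phi(s)\ge(n/\tau)^ne^{-n-\tau}$. For $\tau\le CL$ we obtain
$$\log\big(\Phi(1/e)/\Phi(s)\big)\le C(n\log L+L)\le CW_2(L).$$
So $U=\Phi(A)/\Phi(1/e)$ and $V=\Phi(B)/\Phi(1/e)$ satisfy (4).

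Next put
$$Q(y)=\prod_{i=0}^m(y^2+\eta^{2i}),\qquad \mathcal R(y)=\frac1{m+1}\sum_{i=0}^m\frac{\eta^iy}{y^2+\eta^{2i}} .$$
For real $y$ with $e^{-L}\le|y|\le1$, the number $\mathcal R(y)$ has the sign of $y$, and
$$2\eta^2\le\frac{\eta}{2m+2}\le|\mathcal R(y)|\le\frac12,\qquad Q(y)\ge e^{-(m+1)L}.$$
The function $\varphi(z,y)=Q(y)\big(U(z)\mathcal R(y)+V(z)\big)$ is holomorphic. For these $y$ it has the sign of $y$ if $z\in Z_L^+$, and it is positive if $z\in Z_L^-$. In both cases $|\varphi|\ge\beta':=\beta e^{-(m+3)L}$. Define
$$\psi_0(x)=\sigma_0\sum_{k=0}^d\ \prod_{\zeta:\,H(x',\zeta)=0}\Big(\varphi\big((x',\zeta),x_3-\zeta\big)+\frac{k\beta'}{2d}\Big).$$
This function is symmetric in the roots, hence holomorphic, and $|\psi_0|\le C^m$.

Let $x$ be real with $|\Theta(x)|\ge e^{-L}$. Then $e^{-L}\le|x_3-\zeta|\le1$ for every root. Conjugate pairs of non-real roots contribute nonnegative factors. By (2), each of the $d+1$ products therefore has the sign $\sigma_0\sigma(x)$ or vanishes. Their $d$-th difference in $k$ is $d!\,(\beta'/2d)^d$. Thus $\sigma\psi_0\ge c(\beta')^d$, and a multiple of $\psi_0$ satisfies (3).

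*Type 4.* Here we use the construction of [2, 11]. Scale the defining functions $h_1,\dots,h_n$ so that $|h_i|\le1$, and take $\Theta=\prod h_i$. Where $\Theta\ne0$, we have $\sigma=b(\operatorname{sgn}h_1,\dots,\operatorname{sgn}h_n)$ for a function $b$ with values $\pm1$.

Let $k=\lceil2L\rceil$ and $Q(y)=\prod_{i=0}^k(y+2^{-i})$. For $e^{-L}\le y\le1$ we have $|Q(-y)|\le Q(y)/3$ and $Q(y)\ge e^{-CL^2}$. The sum
$$\sum_{\epsilon\in\{\pm1\}^n}b(\epsilon)\prod_{i=1}^nQ(\epsilon_ih_i)^{2n}$$
is bounded on $\mathbb P$ independently of $L$. Where $|\Theta|\ge e^{-L}$, its term with $\epsilon_i=\operatorname{sgn}h_i$ is at least twice as large as all the others together. A multiple of this sum satisfies (3). ∎

### 3.3. Lower Bounds for Test Functions

We first reverse the preceding construction and recover a pair $U,V$ from $\psi$.

**Lemma 3.3.** *Let $L$ be large, and let $m$ be an integer with $1\le m\le c_0L$, where $c_0$ is a small absolute constant. Let $\psi$ be real holomorphic on a fixed neighbourhood of $\overline{\mathbb P}$, with $|\psi|\le e^{mL}$. Suppose that $\sigma\psi\ge1$ at real points at distance at least $e^{-4dL}$ from $\partial D$. Put $\mu=L/(4m)$. Then there are holomorphic $U,V$ on $\mathbb P$, bounded by $2e^{mL}$, with*
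$$|U|\ge\max(1,e^\mu|V|)\ \text{ on }Z_L^+,\qquad |V|\ge\max(1,e^\mu|U|)\ \text{ on }Z_L^-.\tag{5}$$

*Proof.* Put $q=e^{-2\mu}$ and $y_i=e^{-2L}q^{2i}$ for $0\le i<m$. Let
$$Q(y)=\prod_{i<m-1}(y+qy_i),\qquad N(y)=\prod_{i<m}(y^2-y_i^2).$$
If $\deg P<m$, the residues of $PQ/N$ sum to zero. The numbers $Q(-y_i)/N'(y_i)$ all have the sign $(-1)^{m-1}$. After normalization we obtain
$$\sum_iw_iP(-y_i)=\sum_iw_i\beta_iP(y_i),\qquad w_i>0,\quad\sum_iw_i=1,\tag{6}$$
where
$$|\beta_i|=\Big|\frac{Q(y_i)}{Q(-y_i)}\Big|\le\prod_{k\ge0}\Big(\frac{1+q^{2k+1}}{1-q^{2k+1}}\Big)^2\le1+Cq.$$

Define $\Psi_\pm(z)=\sum_iw_i\psi(z\pm y_ie_3)$, and let $z\in Z_L^+\cup Z_L^-$. The other roots of $H(z',\cdot)$ are at distance at least $e^{-L}$ from $z_3$. Hence $|H(z\pm y_ie_3)|\ge e^{-3dL}$, and the hypothesis on $\psi$ applies at these points. Within each of the two sums, all terms have the same sign, so $|\Psi_\pm(z)|\ge1$. The two signs differ exactly when $z\in Z^+$.

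At the nodes, $y\mapsto\psi(z\pm ye_3)$ differs from its Taylor polynomial of degree $m-1$ by at most $e^{mL}(Ce^{-2L})^m\le q$. Thus (6) gives $|\Psi_\mp|\le(1+Cq)|\Psi_\pm|$ with an absolute constant $C$. Take $U=\Psi_+-\Psi_-$ and $V=\Psi_++\Psi_-$. ∎

Now suppose that $p$ has type 2 or 3. Let $X'$ be a connected component of $X$ that witnesses the type, and let $M'$ be the corresponding part of $M$.

A component $E_i$ that meets $S^\pm$ is smooth and real, so it contains an arc of $S^\pm$. We can therefore choose points $q^\pm\in S^\pm\cap X'$ that are not crossing points of $E$. For type 3 we choose them on the same $E_i$. Near $q^\pm$ take real coordinates $(\zeta,w)$ with $|\mathfrak d|=|\zeta|^\alpha$, and define the patches
$$\Sigma^\pm(\tau)=\{(\zeta,w)\text{ real}:\ |w|\le c,\ e^{-\tau-1}\le|\mathfrak d|\le e^{-\tau}\}\subset Z^\pm_{\tau+1}.$$
For $U$ holomorphic on $M'$, put
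$$n_U(\tau)=\log\max_{M'\cap\{|\pi|\le e^{-\tau}\}}|U|,\qquad n_U^\pm(\tau)=\log\max_{\Sigma^\pm(\tau)}|U|.$$

**Lemma 3.4.** *There are $\varepsilon\in(0,1)$, $C$ and $\tau_0$ with the following property. For $\tau\ge\tau_0$, we have $|\pi|\le e^{-\varepsilon\tau}$ on $\Sigma^\pm(\tau)$, and every holomorphic $U$ that is not identically zero near $X'$ satisfies*
$$|n_U^+(\tau)-n_U^-(\tau)|\le C\big(n_U(\varepsilon\tau)-n_U(\tau/\varepsilon)\big).\tag{7}$$
*For type 3, the right-hand side can be divided by $\tau$.*

*Proof.* At the crossing points of $E$ on $X'$, choose disjoint charts $\{|\zeta|,|w|<2\}$, away from the patches, in which $|\mathfrak d|=c|\zeta|^\alpha|w|^\beta$. When considering $E_i$, name the coordinates so that $E_i=\{\zeta=0\}$. At the other points of $E_i$ use *regular charts*, in which $|\mathfrak d|=|\zeta|^\alpha$. In all these charts $|\pi|\le C|\zeta|$.

For $0\le s\le3$, let $Y_i^s(\tau)$ be the set $\{|\mathfrak d|\le e^{-\tau}\}$ in a fixed thin compact neighbourhood of $E_i$, with the parts $\{|w|<e^{-s}\}$ of the crossing charts removed. Put
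$$\varphi=\log|U|-n_U(\varepsilon\tau),\qquad b_i=-\max_{Y_i^0(\tau)}\varphi .$$
Take $\varepsilon$ small and $\tau_0$ large. Then $|\pi|\le e^{-\varepsilon\tau}$, and so $\varphi\le0$, wherever $|\zeta|\le Ce^{-\tau/(2\alpha)}$. In particular $b_i\ge0$.

*Step 1: enlarging the tubes.* In a crossing chart, let $h(s)$ be the maximum of $\varphi$ on the bidisc with distinguished boundary $\{|w|=e^{-s},\ |\mathfrak d|=e^{-\tau}\}$. The logarithms of the radii are affine in $s$, so $h$ is convex. We have $h(0)\le-b_i$ and $h(\tau/2\beta)\le0$. Hence $\varphi\le-(1-C/\tau)b_i$ on $Y_i^3(\tau)$.

Apply the three circles theorem to the discs $\{w=\text{const},\ |\mathfrak d|\le e^{-\tau/2}\}$ of finitely many regular charts. This gives
$$\varphi_i:=\varphi+b_i-C_1b_i/\tau\le0\quad\text{on }Y_i^2(\tau-1).\tag{8}$$

*Step 2: propagation along $E_i$.* Let $I$ be a fixed segment or disc in a regular chart, lying over the interior of $E_i\cap Y_i^2(\tau)$. We claim that
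$$\varphi_i\le-b\ \text{ on }\{w\in I,\ |\mathfrak d|\le e^{-\tau}\}\quad\Longrightarrow\quad b\le Cb_i/\tau .\tag{9}$$
Indeed, $|\mathfrak d|$ is constant on the discs $\zeta=\text{const}$. By (8) and the two-constants theorem, $\varphi_i\le-cb$ on a set of the same form with $I$ replaced by a larger disc. For large $\tau$, this set contains a set of the same form in an overlapping chart.

The curve $E_i$ remains connected when the crossing discs are removed. A fixed finite chain of charts therefore gives $\varphi_i\le-cb$ on all of $Y_i^0(\tau)$. The maximum of $\varphi_i$ there is $-C_1b_i/\tau$, which proves (9).

*Step 3: real patches.* Let $q^\pm\in E_i$. The two-constants theorem in the variable $\zeta$, followed by (9), gives
$$-b_i-Cb_i/\tau\le\max_{\Sigma^\pm(\tau)}\varphi\le-b_i .\tag{10}$$

*Step 4: neighbouring components.* Suppose that $E_i$ meets $E_k$ and $b_k\ge b_i$. In their crossing chart, the $\zeta$-radius of the bidisc equals $1$ at some $s_1=\tau/\beta+O(1)$. Then $h(s_1)\le-b_k$. By convexity,
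$$h(s)\le-b_i-c(b_k-b_i)/\tau,\qquad 1/2\le s\le1.$$
Now (9) gives $b_k\le Cb_i$. Since $X'$ is connected, $\max b_i\le C\min b_i$.

*Step 5: conclusion.* For small $\varepsilon$, Łojasiewicz's inequality shows that a point of $M'$ with $|\pi|\le e^{-\tau/\varepsilon}$ is within $e^{-2\tau}$ of $X'$. It therefore lies in some $Y_i^0(\tau)$ or in one of the bidiscs with $s=0$. Thus
$$\min b_i\le n_U(\varepsilon\tau)-n_U(\tau/\varepsilon).$$
Together with Step 4 and (10), this proves (7). For type 3, both patches satisfy (10) with the same $i$, which gives the factor $1/\tau$. ∎

**Theorem 3.5.** *Let $p$ have type $j\ge2$, and let $\mathbb B$ be a complex ball centred at $p$. Suppose that $\psi$ is real holomorphic on $\mathbb B$, and that $\sigma\psi\ge1$ at the real points at distance at least $e^{-L}$ from $\partial D$. Then $\sup_{\mathbb B}|\psi|\ge e^{cW_j(L)}$ for large $L$, with $c$ independent of $\psi$ and $L$.*

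*Proof.* We may replace $L$ by $4dL$ in the hypothesis and take $\overline{\mathbb P}\subset\mathbb B$. Let $m$ be the least positive integer with $|\psi|\le e^{mL}$. It suffices to prove that $m\ge cW_j(L)/L$. This is clear if $m>c_0L$. Otherwise take $U,V$ and $\mu=L/(4m)$ from Lemma 3.3.

*Types 2 and 3.* Put $n=n_U+n_V$. Then $n\le4mL$. By (5) on $\Sigma^\pm(L-1)$, we also have $n(s)\ge0$ for $s\le\varepsilon(L-1)$. For $\tau_0\le\tau\le\varepsilon^2(L-1)$, (5) and (7) give
$$2\mu\le(n_U^+-n_U^-)(\tau)+(n_V^--n_V^+)(\tau)\le C\big(n(\varepsilon\tau)-n(\tau/\varepsilon)\big).$$

For type 2, sum over the values $\tau=\tau_0\varepsilon^{-2k}$ in this range. The right-hand sides telescope, so $\mu\log L\le CmL$. Hence $m^2\ge c\log L$.

For type 3, use the extra factor $1/\tau$ at $\tau=\varepsilon^2(L-1)$. This gives $\mu\le Cm$, and hence $m^2\ge cL$.

*Type 4.* At a point of $S^+\cap S^-$, take real coordinates in which $E$ lies in the coordinate axes. Each small open quadrant is contained in $Z^+$ or in $Z^-$, and two adjacent quadrants differ. Up to permuting and reflecting the coordinates, the arc $\xi(s)=(s,s^2)$ therefore satisfies $\xi(\pm s)\in Z^\pm$ for small $s>0$. With $r=e^{-c_1L}$ and $c_1$ small, we have $\xi(\pm s)\in Z_L^\pm$ for $r^2\le s\le r$.

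The function $\varphi(s)=U(\xi(s))V(\xi(-s))$ is holomorphic and bounded by $4e^{2mL}$ on a fixed disc. By (5),
$$|\varphi(s)|\ge\max(1,e^{2\mu}|\varphi(-s)|),\qquad r^2\le s\le r.$$
A Taylor polynomial $P$ of degree at most $Cm$ approximates $\varphi$ within $e^{-L}$ on $|s|\le r$. Hence $P\ne0$ and $|P(s)|\ge e^\mu|P(-s)|$ on $[r^2,r]$.

Newman's inequality [11] states that
$$\int_{s_1}^{s_2}\log\Big|\frac{s-\zeta}{s+\zeta}\Big|\frac{ds}s\le\frac{\pi^2}2\qquad(0<s_1<s_2,\ \zeta\in\mathbb C).$$
Summing it over the roots of $P$ gives $c_1L\mu\le Cm$. Hence $m\ge cL$. ∎

## 4. Stability Analysis for the Inverse Problem

### 4.1. Sharp Stability Estimates

**Theorem 4.1.** *Let Assumption 1 hold, and let $j$ be the largest type of a point of $\partial D$. As $\delta\to0$,*
$$\log\frac1{\omega(\delta)}\asymp r_j(\ell),\qquad\text{where}\quad r_1=\ell,\quad r_2=\frac{\ell}{\sqrt{\log\ell}},\quad r_3=\ell^{2/3},\quad r_4=\ell^{1/2}.$$
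*In particular, $j$ does not depend on the choices made in Section 3.1.*

*Proof.* Note that $W_j(L)\asymp\ell$ is equivalent to $L\asymp r_j(\ell)$.

*Upper bound for $\omega$.* Let $f$ be admissible with $\|Kf\|\le\delta$, and let $p\in\partial D$. Take $\Theta$ and $\psi$ from Theorem 3.2, with $|\psi|\le e^{C_0W_j(L)}$ and $C_0\ge1$. Put $k=\lceil2C_0W_j(L)/L\rceil$.

The function $\sigma\Theta^{2k}\psi$ is at least $e^{-kL}$ where $|\Theta|\ge e^{-L/2}$. It is at least $-e^{C_0W_j(L)-2kL}$ at every real point of $\mathbb P$. Since $\sigma f=|f|$, Lemma 2.2(i) on a small ball $B$ centred at $p$ gives
$$\int_{B\cap\{|\Theta|\ge e^{-L/2}\}}|f|\le Ce^{C_0W_j(L)}\big(e^{-kL}+e^{kL}\delta^\theta\big).$$
Choose $L$ so that $W_j(L)=c\ell$ with $c$ small. The right-hand side is then at most $Ce^{-L}$.

By Weierstrass preparation, the rest of $B$ has measure at most $Ce^{-cL}$. Hence $\int_B|f|\le Ce^{-cr_j(\ell)}$. Finitely many such balls cover $\partial D$, and Lemma 2.2(ii) controls their complement.

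*Lower bound for $\omega$.* Small multiples of a fixed nonzero admissible $f$ give $\omega(\delta)\ge c\delta$. This settles $j=1$.

For $j\ge2$, take a point of type $j$ and choose $L$ with $cW_j(L)=2\ell$, where $c$ is the constant of Theorem 3.5. If $\omega(\delta)<c'e^{-3L}$ with $c'$ small, Lemma 2.3 gives a function $\psi$ as in Theorem 3.5 with $|\psi|\le e^\ell$. That theorem requires $\sup|\psi|\ge e^{2\ell}$, a contradiction. ∎

**Corollary 4.2.** *Under Assumption 1, an estimate $\omega(\delta)\le C\delta^\theta$ with $\theta>0$ holds if and only if, near each point of $\partial D$, the set $D$ agrees up to a null set with $\{h>0\}$ for one real analytic $h\not\equiv0$.*

*Proof.* A Hölder estimate forces $j=1$, and Theorem 3.2 then supplies $h$. Conversely, scale $h$ so that $|h|\le1$. Then $\Theta=h$ and $\psi=e^Lh$ satisfy (3) almost everywhere with $W_1$, which is all that the upper bound uses. ∎

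**Corollary 4.3.** *Let Assumption 1 hold, and fix $F_0\in L^2(\Omega)$. Suppose that $\|\widetilde u-KF_D\|\le\delta$ and $0\le\gamma\le\delta$. For small $\delta$, every minimizer $F_\gamma$ over $\mathcal F$ of*
$$\tfrac12\|KF-\widetilde u\|^2+\tfrac\gamma2\|F-F_0\|_{L^2(\Omega)}^2$$
*satisfies $\|F_\gamma-F_D\|_{L^2(\Omega)}\le e^{-cr_j(\ell)}$.*

*Proof.* Comparison with $F_D$ gives $\|K(F_\gamma-F_D)\|\le C\sqrt\delta$. Apply Theorem 4.1 and the inequality $\|f\|_{L^2}^2\le(d_2-d_1)\|f\|_{L^1}$. ∎

**Remark 4.4.** No method can guarantee a better order. The datum $KF_D$ is compatible, at noise level $\delta$, with every source in the definition of $\omega(\delta)$. The worst-case $L^1$ error over these sources is at least $\omega(\delta)/2$.

### 4.2. Examples

The sets below are to be scaled and translated into $\Omega$. Near each boundary point other than the origin, they are given by the sign of one square-free function. There $Z^-$ is empty and the type is 1.

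**Example 1** *(Conical lobes: types 1, 3 and 4).* Let $P$ be a real quartic form whose complex projective curve is smooth and has at least two real ovals, none nested. Choose its sign so that $P>0$ inside the ovals. The solid $\{P(x)>|x|^6\}$ consists of lobes that meet only at the origin, with two antipodal lobes for each oval. Blowing up the origin resolves its boundary surface, and the fibre is the irreducible quartic curve.

- If $D$ is the union of all the lobes, then $Z^-$ is empty. The type is 1.
- If $D$ is one antipodal pair, then $S^+$ lies over one oval and $S^-$ over the others. These sets are disjoint, and the strict transform of the quartic meets both. The type is 3.
- If $D$ is a single lobe, then a generic point of its oval is approached by $Z^+$ along that lobe and by $Z^-$ along the opposite one. The type is 4.

**Example 2** *(Cuspidal petals: type 2).* Let
$$b=x_1^6+x_2^6-x_1^8-x_2^8-x_1^2x_2^2,\qquad D=\{x_3^2<b,\ |x_1|>|x_2|\},\qquad H=x_3^2-b .$$
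The bounded set $\{H\le0\}$ meets the planes $|x_1|=|x_2|$ only at the origin.

Since $b$ changes sign near $0$, it is not a square, and the germ $H$ is irreducible. Both $Z^+$ and $Z^-$ accumulate at $0$. The factor $H^+$ in the proof of Theorem 3.2 therefore cannot exist, so the type is not 1.

Begin the resolution by blowing up the ideal $(x_1,x_2)$, so that $[x_1:x_2]$ is holomorphic on $M$. We have $|x_2|\le\sqrt2\,x_1^2$ on $Z^+$ and $|x_1|\le\sqrt2\,x_2^2$ on $Z^-$. Thus this map equals $[1:0]$ on $S^+$ and $[0:1]$ on $S^-$, and these sets are disjoint. A component $E_i$ that meets $S^+$ contains an arc of $S^+$. The map is then constant on $E_i$, so $E_i$ misses $S^-$. The type is 2, and
$$e^{-C\ell/\sqrt{\log\ell}}\le\omega(\delta)\le e^{-c\ell/\sqrt{\log\ell}} .$$

## 5. Conclusions

Under Assumption 1, the pointwise bounds in $\mathcal F$ stabilize the recovery of a two-valued source without any smoothness bound on the competing sources. Exactly four rates are possible in three dimensions, and each is faster than every power of $1/\log(1/\delta)$. The rate depends on how $\partial D$ is connected, in the complex domain, to the real sheets of its analytic continuation across which the source does not jump.

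The constants in the exponents are not determined here. The proofs do not cover non-separable $G$ or sets that touch $\partial\Omega$, so they do not apply directly to the experiments in [13].

## References

1. F. Acquistapace, C. Andradas, F. Broglia, Separation of semialgebraic sets, *J. Amer. Math. Soc.* 12 (1999).
2. R. Beigel, N. Reingold, D. Spielman, PP is closed under intersection, *J. Comput. System Sci.* 50 (1995).
3. N. Burq, I. Moyano, Propagation of smallness and control for heat equations, *J. Eur. Math. Soc.* 25 (2023); arXiv:1912.07402.
4. S. D. Eidelman, *Parabolic Systems*, North-Holland, 1969.
5. G. Fischer, *Complex Analytic Geometry*, Lecture Notes in Math. 538, Springer, 1976.
6. H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, *Ann. of Math.* 79 (1964).
7. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
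8. S. Izumi, A measure of integrity for local analytic algebras, *Publ. Res. Inst. Math. Sci.* 21 (1985).
9. Ze Li, Zhiyuan Li, Zhi Zhou, Inverse heat source problems from boundary flux and interior observations on sets of low Hausdorff dimension, arXiv:2609.10071.
10. L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010).
11. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964).
12. M. Putinar, Superresolution of principal semi-algebraic sets, arXiv:2008.05595.
13. T. Sharma, L. Beilina, K. Sakthivel, Reconstruction of source function in a parabolic equation using partial boundary measurements, arXiv:2504.16070.
14. A. A. Sherstov, The intersection of two halfspaces has high threshold degree, *SIAM J. Comput.* 42 (2013); arXiv:0910.1862.
15. D. Wachsmuth, G. Wachsmuth, Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints, *Control Cybernet.* 40 (2011).
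16. M. Yamamoto, Conditional stability in determination of force terms of heat equations in a rectangle, *Math. Comput. Modelling* 18 (1993).
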